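# The Exact Price of a Non-Sigmoid Link: Convex Losses for Bipartite Ranking with Dependent Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Williamson (2016) showed that a strictly proper composite loss with differentiable link always has a decomposable Bayes-optimal pair-scorer exactly when its inverse link is a scaled sigmoid, and gave a surrogate regret bound in that case. We prove quantitative versions of both results for every convex, classification-calibrated margin loss. The two instances of a pair may be arbitrarily dependent, provided that their labels are conditionally independent, with class-probabilities in $(0,1)$. Over these distributions, we compute the worst-case risk of insisting on decomposability. We then show that the worst-case AUC regret of a Bayes-optimal scorer is exactly
$$\frac{\kappa}{\sqrt{\kappa(\kappa+2)}+\operatorname{arcosh}(1+\kappa)},$$
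where $\kappa$ measures how far the loss is from having a sigmoid link. This regret is $0$ for logistic loss, about $0.12$ for hinge loss, and $1$ for square loss. Finally, we extend the surrogate regret bound to all these losses with an additive term $2\sqrt\kappa$, and determine the best possible bound. The upper bounds include ordinary bipartite ranking; the lower bounds use dependent pairs.

**Keywords:** bipartite ranking, link functions, Bayes-optimality, surrogate regret bounds

## 1. Bipartite Ranking with Dependent Pairs

In bipartite ranking, one seeks a scorer that places positive instances above negative ones. Performance is measured by the area under the ROC curve (AUC), and a common approach is to minimise a convex loss of the score difference over pairs with opposite labels. The classical risk draws the two instances independently. In applications, pairs are often formed within a query, a user session or a matched group, and are then dependent.

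Such a risk is a classification risk over pairs, with the constraint that the pair-scorer be *decomposable*, i.e. a difference of scores. Menon and Williamson (2016, Proposition 44) determined when this constraint is harmless. For a strictly proper composite loss with differentiable link, the inverse link must be $v\mapsto 1/(1+e^{-av})$. For these links they deduced a surrogate regret bound (their Proposition 49), and noted that the proof fails for other links. This leaves open how much another link can cost, in surrogate risk or in AUC.

We answer this for convex, classification-calibrated margin losses, in the worst case over the distribution of pairs. We do not assume strict properness, or differentiability away from the origin.

- We define the *link defect* $\kappa\in[0,\infty]$, and characterise when it is zero and when it is finite (§3).
- We compute the largest possible gap between the optimal risks of scorers and pair-scorers (§4, Proposition 5).
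- We give a closed form, in terms of $\kappa$ alone, for the worst-case AUC regret of a Bayes-optimal scorer (§5, Proposition 7).
- We prove that $F\big((\mathrm{regret}_{01}-2\sqrt\kappa)_+\big)\le \mathrm{regret}_\phi$, where $F$ is the regret transform from binary classification (§6, Proposition 10). At $\kappa=0$ this is the bound for sigmoid links. Capped at one, the resulting bound on AUC regret is optimal within a factor of seven. We also give a variational formula for the optimal bound (Proposition 12).

Table 1 lists some consequences.

| Loss | Link defect $\kappa$ | Worst-case AUC regret of a Bayes-optimal scorer |
|---|---|---|
| Logistic, exponential | $0$ | $0$ |
| Hinge | in $(0.120,0.123)$ | in $(0.121,0.123)$ |
| Squared hinge, Matsushita | positive and finite | strictly between $0$ and $1$ |
| Square | $\infty$ | $1$ |

*Table 1: The cost of some common losses, over all distributions of pairs.*

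## 2. Definitions and Notation

We write $\sigma(z)=1/(1+e^{-z})$, $\theta(z)=2\sigma(z)-1=\tanh(z/2)$ and $x_+=\max(x,0)$. The function $\theta$ is $\frac12$-Lipschitz. Sans-serif letters denote random variables, and $\mathbf 1[\cdot]$ is an indicator. A scorer is a measurable $s\colon\mathcal X\to\mathbb R$.

### 2.1 Distributions over Pairs

Let $\eta\colon\mathcal X\to(0,1)$ be a class-probability function, with log-odds $u=\sigma^{-1}\circ\eta$. Draw two instances from a symmetric distribution on $\mathcal X\times\mathcal X$, label them independently according to $\eta$, and keep the pair if the labels differ. By Bayes' rule, the first member of a retained pair $(x,x')$ is the positive one with probability $\sigma(u(x)-u(x'))$.

**Definition 1 (Design)** A *design* $R=(W,\eta)$ on a space $\mathcal X$ comprises a symmetric distribution $W$ of retained pairs and a measurable $\eta\colon\mathcal X\to(0,1)$. It is *finite* if $\mathcal X$ is finite, and *independent* if it arises from drawing the two instances i.i.d.

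Every finite design arises from the procedure above: draw pairs in proportion to $W$ divided by the probability of differing labels. Independent designs give the usual bipartite risk (Menon and Williamson, 2016, Lemma 2). Suprema over designs range over all spaces $\mathcal X$.

Given $R$ and a scorer $s$, we put
$$\mathsf Z=u(\mathsf X)-u(\mathsf X'),\qquad \mathsf V=s(\mathsf X)-s(\mathsf X'),\qquad(\mathsf X,\mathsf X')\sim W.$$

### 2.2 Losses and Conditional Risks

**Throughout, $\phi\colon\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $w=-\phi'(0)>0$.** For convex margin losses, this is equivalent to classification calibration (Bartlett et al., 2006). Since $W$ is symmetric, an asymmetric loss $\ell$ gives each scorer the same risk as the margin loss $\phi(v)=(\ell_1(v)+\ell_{-1}(-v))/2$.

The conditional risk, its minimum and the conditional regret are
$$L(z,v)=\sigma(z)\phi(v)+\sigma(-z)\phi(-v),\qquad L^*(z)=\min_vL(z,v),\qquad \rho(z,v)=L(z,v)-L^*(z).$$
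We have $L(-z,-v)=L(z,v)$ and $L(z,0)=\phi(0)$. Each $L(z,\cdot)$ is convex, and is coercive because $\phi(-|v|)\ge w|v|$. The function $L^*$ is concave in $\sigma(z)$, and hence continuous. We say that $\phi$ has a *sigmoid link* if there is an $a>0$ such that $z/a$ minimises $L(z,\cdot)$ for every $z$.

The subdifferential of $L$ in its second argument is
$$\partial L(z,v)=\{\sigma(z)p-\sigma(-z)q:\ p\in\partial\phi(v),\ q\in\partial\phi(-v)\}.$$
In particular $\partial L(z,0)=\{-w\theta(z)\}$, and subgradients at $v$ converge to this value as $v\to0$. By convexity, every $g\in\partial L(z,v)$ satisfies
$$z\ge0\ge v\implies g\le -w\theta(z),\tag{1}$$
$$-gv\le\phi(0)-L(z,v)\le\phi(0).\tag{2}$$

### 2.3 Risks and Regrets

The risk of a scorer is $\mathbb L(s)=\mathbb E[L(\mathsf Z,\mathsf V)]$, and its surrogate regret is $\mathrm{regret}_\phi(s;R)=\mathbb L(s)-\inf_{\tilde s}\mathbb L(\tilde s)$. The infimum is over scorers, and is at most $\phi(0)$. A scorer attaining it is *Bayes-optimal*.

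The AUC of $s$ is the probability that it places the positive member of a retained pair first, with ties counting one half. It is maximised by $u$, and the shortfall from this maximum is
$$\mathrm{regret}_{01}(s;R)=\mathbb E[r(\mathsf Z,\mathsf V)],\qquad r(z,v)=|\theta(z)|\left(\mathbf 1[zv<0]+\tfrac12\mathbf 1[v=0]\right).$$

The transform of Bartlett et al. (2006) is the function $F\colon[0,1)\to[0,\infty)$ given by
$$F(\theta(z))=\phi(0)-L^*(z),\qquad z\ge0.$$
It is convex, continuous and strictly increasing, with $F(0)=0$.

We shall use the following *theorem of the alternative* (Rockafellar, 1970, Theorem 21.1). If finitely many real-valued convex functions on $\mathbb R^n$ are nowhere simultaneously negative, then some convex combination of them is nonnegative everywhere.

## 3. The Link Defect of a Loss

For a sigmoid link, moving $v$ towards $z/a$ never increases $L(z,v)$. We measure how badly this can fail.

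**Definition 2 (Link defect)** For $a\in\mathbb R$, let
$$\kappa_a=\frac1w\sup\{g\cdot(z-av):\ z,v\in\mathbb R,\ g\in\partial L(z,v)\}.$$
The *link defect* of $\phi$ is $\kappa=\inf_a\kappa_a\in[0,\infty]$.

To interpret this, suppose that $\phi$ is differentiable and nonincreasing. Put $m(v)=-\phi'(v)-\phi'(-v)$, so that the inverse link is $\Psi^{-1}(v)=-\phi'(-v)/m(v)$. Then
$$g\cdot(z-av)=m(v)\,\big(\Psi^{-1}(v)-\sigma(z)\big)\,(z-av),$$
which is positive exactly when $\sigma(z)$ lies strictly between $\Psi^{-1}(v)$ and $\sigma(av)$. Thus $\kappa$ is a weighted discrepancy between the inverse link and the nearest scaled sigmoid.

**Lemma 3**

1. For every real $k>\kappa$, there is an $a>0$ with $\kappa_a\le k$.
2. $\kappa=0$ if and only if $\phi$ has a sigmoid link.
3. $\kappa<\infty$ if and only if $\phi$ is nonincreasing and, for some $a>0$, $\phi(-v)=O(e^{av})$ as $v\to\infty$.

**Proof** (1) For fixed $z$ and large $v$, subgradients are positive and bounded away from zero. Hence $\kappa_a=\infty$ for $a<0$, and $\kappa_0>0$. For $a>0$, Equation 2 gives $\kappa_a\le\kappa_0+a\phi(0)/w$. So the infimum may be restricted to $a>0$.

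(2) The map $a\mapsto\kappa_a$ is lower semicontinuous, being a supremum of affine functions. It tends to infinity as $a\to\infty$, since $g<0$ when $z=1$ and $v>0$ is small. Its infimum is therefore attained, and if $\kappa=0$ it is attained at some $a>0$. For $a>0$, the equation $\kappa_a=0$ says that subgradients are nonpositive to the left of $z/a$ and nonnegative to the right. This holds exactly when $z/a$ is a minimiser for every $z$.

(3) Suppose $\kappa_a<\infty$ with $a>0$. For $v>0$ and $z=2av$, we have $gv\le w\kappa_a/a$, and so by Equation 2,
$$\sigma(2av)\phi(v)+\sigma(-2av)\phi(-v)\le\phi(0)+w\kappa_a/a.$$
Thus $\phi(-v)=O(e^{2av})$. Also, $\phi$ is bounded on $[0,\infty)$, and hence nonincreasing by convexity.

Conversely, suppose both conditions hold. For $v\ge0$ and $q\in\partial\phi(-v)$, convexity gives $|q|\le\phi(-v-1)\le Be^{av}$ for a constant $B$. By symmetry, it suffices to bound $g(z-av)$ for $z\ge0$. If $g\le0$, it is at most $a\phi(0)$ by Equation 2. If $g>0$, then $v>0$ by Equation 1, and $g\le\sigma(-z)Be^{av}\le Be^{-(z-av)}$. Hence $g(z-av)\le B$. ∎

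Our upper bounds on AUC regret compare $s$ with the scorer $s_t=(1-t)s+tu/a$. The following shows that this move costs little on every pair.

**Lemma 4** Let $a>0$, $\kappa_a\le k$ and $t\in(0,1)$. For all $z,v$, the point $v_t=(1-t)v+tz/a$ satisfies
$$L(z,v_t)-L(z,v)\le\frac{t}{1-t}\cdot\frac{wk}{a}.$$

**Proof** For $g\in\partial L(z,v_t)$, the left side is at most $g(v_t-v)=\frac{t}{(1-t)a}\,g(z-av_t)$. ∎

## 4. The Risk of Enforcing Decomposability

An unconstrained pair-scorer can minimise $L$ on each pair separately. The extra risk from using a scorer is therefore
$$\mathrm{gap}(R)=\inf_s\mathbb L(s)-\mathbb E[L^*(\mathsf Z)]=\inf_s\mathbb E[\rho(\mathsf Z,\mathsf V)].$$

### 4.1 The Worst-Case Gap

In the worst case, tailoring the scorer to the design is no better than using one fixed multiple of the log-odds.

**Proposition 5** We have
$$\sup_R\mathrm{gap}(R)=\delta,\qquad\text{where }\ \delta=\min_{c\in\mathbb R}\ \sup_{z\in\mathbb R}\rho(z,cz).$$
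The supremum is unchanged if $R$ is restricted to finite designs supported on a single cycle.

**Proof** The minimum exists because $c\mapsto\sup_z\rho(z,cz)$ is lower semicontinuous, coercive, and finite at $0$. The scorer $cu$ shows that $\mathrm{gap}(R)\le\delta$.

For the other direction, we may suppose $\delta>0$. Fix $0<\delta'<\delta$. For rational $z>0$, the set $J_z=\{c:\rho(z,cz)\le\delta'\}$ is a nonempty compact interval. As $z\mapsto\rho(z,cz)$ is even and continuous, these intervals have no common point. Hence two of them, say $J_{z_1}$ and $J_{z_2}$, are disjoint. By the theorem of the alternative, there are $\mu_1,\mu_2\ge0$ with sum one such that
$$(\forall c\in\mathbb R)\quad \mu_1\rho(z_1,cz_1)+\mu_2\rho(z_2,cz_2)\ge\delta'.$$

Choose positive integers with $n_1z_1=n_2z_2$. Join two instances $x_0,x_1$ by two internally disjoint paths, where path $i$ has $n_i$ edges and $u$ rises by $z_i$ along each. Give each edge of path $i$ probability $\mu_i/n_i$, split equally between its two orientations.

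For any scorer $s$, define $c$ by $s(x_1)-s(x_0)=cn_1z_1$. The mean score increment along path $i$ is then $cz_i$. By Jensen's inequality,
$$\mathbb E[\rho(\mathsf Z,\mathsf V)]\ge\mu_1\rho(z_1,cz_1)+\mu_2\rho(z_2,cz_2)\ge\delta'.\qquad∎$$

### 4.2 Relation to Existing Work

By Equation 1, a slope $c$ with $\rho(z,cz)\equiv0$ is positive. So $\delta=0$ exactly when $\phi$ has a sigmoid link.

For convex margin losses, this recovers Proposition 44 of Menon and Williamson (2016), and the earlier Theorem 7 of Uematsu and Lee (2012). Indeed, suppose every independent design has a decomposable optimal pair-scorer. Given a finite design, apply this to the same $\eta$ with uniformly drawn instances. The resulting scorer has $\rho=0$ on every pair, so all finite designs have zero gap, and $\delta=0$.

The quantity $\mathrm{gap}(R)$ is a minimisability gap, which appears as a distribution-dependent term in $H$-consistency bounds (see Mao et al., 2025). To our knowledge, its worst-case value is new.

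## 5. Bayes-Optimal Scorers for a General Link

A positive gap need not spoil the ranking, since a scorer may have suboptimal differences with the correct signs. We now determine how much AUC can actually be lost.

### 5.1 Designs with a Prescribed Optimal Scorer

A Bayes-optimal scorer must be stationary in every direction. On a suitable design, stationarity in just two directions suffices.

**Lemma 6** Let $\alpha,\beta\in\mathbb R$. Take finitely many points $(z_i,v_i)\in\mathbb Q^2$, probabilities $\mu_i$ summing to one, and subgradients $g_i\in\partial L(z_i,\alpha v_i+\beta z_i)$, such that
$$\sum_i\mu_ig_iz_i=\sum_i\mu_ig_iv_i=0.\tag{3}$$
Then there are a finite design and a scorer $s$ for which:

- $(\mathsf Z,\mathsf V)$ is distributed as $\pm(z_i,v_i)$, with $i\sim\mu$ and an independent uniform sign;
- $\alpha s+\beta u$ is Bayes-optimal.

**Proof** Negating a triple $(z_i,v_i,g_i)$ preserves the hypotheses, so assume all $g_i\ge0$. Let $I=\{i:g_i>0\}$. By Equation 3, the vector $(\mu_ig_i)_{i\in I}$ lies in the cone
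$$\Big\{f\in[0,\infty)^I:\ \sum_if_i\cdot(z_i,v_i)=(0,0)\Big\}.$$
This polyhedral cone is rational, and so is generated by integer vectors. Thus $\mu_ig_i=\sum_jc_jn_{ji}$ for finitely many $c_j>0$ and nonzero integer vectors $(n_{ji})_{i\in I}$ in the cone.

For each $j$, form a directed cycle having $n_{ji}$ edges of type $i$, each with weight $c_j/g_i$. For each $i\notin I$, form one edge of type $i$ with weight $\mu_i$. Let these pieces share one base vertex and be otherwise disjoint. The total weight of type $i$ is $\mu_i$.

Set $u=s=0$ at the base vertex, and let $(u,s)$ increase by $(z_i,v_i)$ along each edge of type $i$. This is consistent, as the increments round each cycle sum to zero. Let $\eta=\sigma\circ u$, and let $W$ split each weight equally between the two orientations of its edge. Then $(\mathsf Z,\mathsf V)$ has the required distribution.

Put $s^*=\alpha s+\beta u$. For any function $h$ on the vertices, let $h_e$ be its increment along the edge $e$. The subgradient inequality gives
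$$\mathbb L(s^*+h)-\mathbb L(s^*)\ge\sum_jc_j\sum_{e\in\text{cycle }j}h_e=0.\qquad∎$$

### 5.2 The Worst-Case AUC Regret

For $k\in(0,\infty)$, define
$$\gamma(k)=\max_{z>0}\frac{k\,\theta(z)}{k+z\theta(z)}=\frac{k}{\sqrt{k(k+2)}+\operatorname{arcosh}(1+k)}.\tag{4}$$
The second equality holds because the reciprocal of the objective, $\coth(z/2)+z/k$, is minimised where $\cosh z=1+k$. The function $\gamma$ is increasing, and extends continuously to $[0,\infty]$ with $\gamma(0)=0$ and $\gamma(\infty)=1$. As $k\to0$, we have $\gamma(k)\sim\sqrt{k/8}$.

**Proposition 7** We have
$$\sup\{\mathrm{regret}_{01}(s;R):\ R\text{ a design},\ s\text{ Bayes-optimal for }R\}=\gamma(\kappa).$$
The supremum is unchanged if $R$ is restricted to finite designs.

**Proof** ($\le$) We may assume $\kappa<\infty$. Fix $k>\kappa$, and $a>0$ with $\kappa_a\le k$. Let $s$ be Bayes-optimal, let $\mathsf V_t=(1-t)\mathsf V+t\mathsf Z/a$, and put
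$$\mathsf Q_t=\frac{a}{tw}\big(L(\mathsf Z,\mathsf V_t)-L(\mathsf Z,\mathsf V)\big).$$
Optimality gives $\mathbb E[\mathsf Q_t]\ge0$, while Lemma 4 gives $\mathsf Q_t\le k/(1-t)$. By convexity, as $t\downarrow0$, $\mathsf Q_t$ decreases to
$$\mathsf Q_0=\max_{g\in\partial L(\mathsf Z,\mathsf V)}\frac{g\,(\mathsf Z-a\mathsf V)}{w}\le k.$$
By monotone convergence, $\mathbb E[\mathsf Q_0]\ge0$. On the event $\mathsf Z\mathsf V\le0$, Equation 1 and symmetry give $\mathsf Q_0\le-\mathsf Z\theta(\mathsf Z)$. Therefore
$$\mathbb E\big[(k+\mathsf Z\theta(\mathsf Z))\,\mathbf 1[\mathsf Z\mathsf V\le0]\big]\le k.$$
By Equation 4, $|\theta(z)|\le\frac{\gamma(k)}k(k+z\theta(z))$ for all $z$. Hence $\mathrm{regret}_{01}(s;R)\le\gamma(k)$. Now let $k\downarrow\kappa$.

($\ge$) We may assume $\kappa>0$. Fix $0<k<\kappa$, and consider the convex hull
$$T=\operatorname{conv}\Big\{\frac gw\,(z,v):\ (z,v)\in\mathbb Q^2,\ g\in\partial L(z,v)\Big\}\subseteq\mathbb R^2.$$
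It contains the origin. Taking $z=1$ and small $v$ of either sign shows that it has points on both sides of the horizontal axis.

First, we note that the supremum defining $\kappa_a$ may be restricted to rational $(z,v)$. If $z-av>0$, approach $(z,v)$ by rational points with second coordinate greater than $v$. Their subgradients converge to the right derivative of $L(z,\cdot)$ at $v$, which is the largest subgradient there. If $z-av<0$, approach from the left instead.

Second, we claim that $T$ contains a point $(k',0)$ with $k'>k$. Otherwise, we may separate $T$ from the ray of such points. This gives $(b_1,b_2)\ne(0,0)$ with
$$b_1x+b_2y\le b_1k'\qquad\text{for all }(x,y)\in T\text{ and }k'>k.$$
Letting $k'\to\infty$ shows that $b_1\ge0$. Also $b_1\neq0$, because $y$ takes both signs on $T$. With $a=-b_2/b_1$, we obtain $x-ay\le k$ on $T$. Thus $\kappa_a\le k<\kappa$, a contradiction.

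Third, we add a misranked pair. Fix rationals $z_0>0$ and $v_0<0$, and let $g_0\in\partial L(z_0,v_0)$, so that $g_0<0$. The set $T$ contains a triangle whose vertices are $(0,0)$, $(k',0)$ and a point below the axis. For all sufficiently small $|v_0|$, it therefore contains $(k/z_0)\cdot(z_0,v_0)$. Write this point as a finite convex combination of the generators of $T$. Multiply the weights of that combination by $1-\mu_0$, and give the triple $(z_0,v_0,g_0)$ the weight
$$\mu_0=\frac{k}{k+|g_0|z_0/w}.$$
Since $(1-\mu_0)k/z_0=\mu_0|g_0|/w$, Equation 3 holds. Lemma 6, with $(\alpha,\beta)=(1,0)$, yields a finite design and a Bayes-optimal scorer with
$$\mathrm{regret}_{01}(s;R)\ge\mu_0\,\theta(z_0).$$
As $v_0\uparrow0$, we have $|g_0|\to w\theta(z_0)$, so the right side tends to $k\theta(z_0)/(k+z_0\theta(z_0))$. Take the supremum over rational $z_0$, and let $k\uparrow\kappa$. ∎

Combining this with Lemma 3 identifies the two extreme cases.

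**Corollary 8** The supremum in Proposition 7 is $0$ if and only if $\phi$ has a sigmoid link. It is less than $1$ if and only if $\phi$ is nonincreasing and $\phi(-v)$ grows at most exponentially.

At least half of the worst-case regret persists when one averages ordinary bipartite risks over queries that share a scorer.

**Corollary 9** If Proposition 7 is restricted to finite mixtures of independent designs with a common $\eta$, the supremum lies in $[\gamma(\kappa)/2,\gamma(\kappa)]$.

**Proof** The upper bound is immediate. For the lower bound, take a design from Lemma 6, with edge weights $W_e$. For each edge $e$, draw instances i.i.d. from its two endpoints, with probabilities proportional to $(\eta(1-\eta))^{-1/2}$. If the endpoints differ by $z$ in log-odds, a retained pair has distinct members with probability
$$f_e=\frac{\cosh(z/2)}{1+\cosh(z/2)}\ge\frac12.$$
Mix these designs with weights proportional to $W_e/f_e$. The result is $fW$ plus mass on pairs $(x,x)$, for some $f\ge\frac12$. The latter pairs contribute a constant to each risk. So the Bayes-optimal scorers are unchanged, and regrets are multiplied by $f$. ∎

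### 5.3 Examples

**Hinge loss.** For $\phi(v)=(1-v)_+$ and $z\ge0$, the slope of $L(z,\cdot)$ is $-\theta(z)$ on $(0,1)$ and $\sigma(-z)$ on $(1,\infty)$. Hence, for $a>0$,
$$\kappa_a=\max\Big\{\max_{z\ge0}\theta(z)(a-z),\ \max_{z\ge0}\sigma(-z)(z-a)\Big\}.$$
The first term increases with $a$ and the second decreases. At $a=1$ they evaluate to $0.1225\ldots$ and $0.1200\ldots$, so $\kappa$ lies between these numbers. This gives $0.121<\gamma(\kappa)<0.123$.

**Squared hinge and Matsushita losses.** The losses $(1-v)_+^2$ and $\sqrt{1+v^2/4}-v/2$ are nonincreasing and grow polynomially. Their conditional risks have the unique minimisers $\theta(z)$ and $2\sinh(z/2)$, which are not linear. Thus $0<\gamma(\kappa)<1$.

**Square loss.** The loss $(1-v)^2$ is not monotone, so $\gamma(\kappa)=1$. Here is a direct construction. Take instances $x_0,\dots,x_{n+8}$ with $u(x_j)=jz$, where $\tau=\theta(z)\ge3/4$. Let $s$ fall by $1/n$ on each of the first $n$ steps, and rise by $\tau/2$ on each of the last eight. Give these two kinds of step weights proportional to $1/(\tau+1/n)$ and $2/\tau$. Give the pair $\{x_0,x_{n+8}\}$ weight proportional to $1/(4\tau-1-\theta((n+8)z))$.

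The derivative of $L(z,\cdot)$ is $2(v-\theta(z))$, so the weighted derivatives cancel at every instance. Thus $s$ is Bayes-optimal. The pairs that it misranks have total probability tending to one as $n\to\infty$.

### 5.4 Relation to Existing Work

For independent designs, differentiable nonincreasing convex losses with $\phi'(0)<0$ are AUC-consistent (Gao and Zhou, 2015; see also Uematsu and Lee, 2012, and Menon and Williamson, 2016, Corollary 48). So is square loss (Gao et al., 2013). For these losses, the regret in Proposition 7 is thus entirely due to dependence within pairs. Hinge loss is already inconsistent for independent designs (Uematsu and Lee, 2012; Gao and Zhou, 2015).

A design may be viewed as a Bradley–Terry model on a weighted comparison graph. In that model, the consistency of logistic loss is well known; see Pukdee et al. (2026) for a recent treatment. Tang et al. (2024) use general convex losses of score differences for preference learning. For general preference distributions, Duchi et al. (2013, Theorem 2) show that convex pairwise losses are inconsistent even under low noise. To our knowledge, the exact regret in Proposition 7 is new.

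The proof of Lemma 6 borrows the classical idea of decomposing a circulation into cycles. The flow view of score-based ranking is developed for least squares by Jiang et al. (2011).

## 6. Surrogate Regret Bounds for a General Link

We now turn from exact to approximate minimisers.

### 6.1 An Explicit Bound

The classification regret transform applies to every loss in our class, after a shift governed by the link defect.

**Proposition 10** For every design $R$ and scorer $s$,
$$F\Big(\big(\mathrm{regret}_{01}(s;R)-2\sqrt\kappa\big)_+\Big)\le\mathrm{regret}_\phi(s;R).$$

**Proof** We may assume that $\kappa$ and $\mathbb L(s)$ are finite, and that $\mathrm{regret}_{01}(s;R)>2\sqrt\kappa$. By Lemma 3, $\phi$ is nonincreasing. Fix $k>\kappa$ close enough to $\kappa$ that, with $d=2\sqrt k$,
$$\tau_0=\mathrm{regret}_{01}(s;R)-d\in(0,1).$$
Let $1/\lambda>0$ be a subgradient of $F$ at $\tau_0$, and put $A=\tau_0-\lambda F(\tau_0)$. Then
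$$(\forall\tau\in[0,1))\quad\tau-\lambda F(\tau)\le A,\tag{5}$$
and in particular $A\ge0$. Choose $a>0$ with $\kappa_a\le k$, and define $t\in(0,1)$ by $t/(1-t)=a/(\lambda wd)$. With $v_t$ as in Lemma 4, we claim that
$$(\forall z,v)\quad r(z,v)+\lambda\big(L(z,v_t)-L(z,v)\big)\le A+d.\tag{6}$$

Granting this, take expectations and use $\mathbb L(s_t)-\mathbb L(s)\ge-\mathrm{regret}_\phi(s;R)$. We obtain
$$\tau_0+d\le A+d+\lambda\,\mathrm{regret}_\phi(s;R),$$
which says that $F(\tau_0)\le\mathrm{regret}_\phi(s;R)$. Letting $k\downarrow\kappa$ gives the result.

It remains to prove Equation 6. By Lemma 4, its second term is at most $k/d=d/4$, which settles the case $r(z,v)=0$. By symmetry, we may now assume $z>0\ge v$. Put $\bar v=tz/a$ and $\tau=\theta(z)$. Since $L(z,\cdot)$ is convex, and nonincreasing on $(-\infty,0]$,
$$L(z,v_t)-L(z,v)\le L\big(z,(1-t)v+\bar v\big)-L\big(z,(1-t)v\big)\le L(z,\bar v)-\phi(0).$$
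So it suffices to show that
$$E:=\tau+\lambda\big(L(z,\bar v)-\phi(0)\big)\le A+d.$$

Pick $p\in\partial\phi(\bar v)$ and $q\in\partial\phi(-\bar v)$, so that $q\le-w\le p\le0$. Let $m=-(p+q)\ge w$ and $\bar\tau=(p-q)/m\in[0,1]$. For every $z'$,
$$g(z'):=\frac m2\big(\bar\tau-\theta(z')\big)\in\partial L(z',\bar v),\qquad\text{and so}\qquad g(z')\,(z'-tz)\le wk.\tag{7}$$

*Case 1: $\bar\tau\ge\tau$.* Here $g(z)\ge0$. Any minimiser $v^*$ of $L(z,\cdot)$ is positive, so Equation 7 with $z'=z$ gives
$$L(z,\bar v)-L^*(z)\le g(z)(\bar v-v^*)\le g(z)\bar v\le\frac{t}{1-t}\cdot\frac{wk}a=\frac d{4\lambda}.$$
Hence $E\le\tau-\lambda F(\tau)+d/4\le A+d$ by Equation 5.

*Case 2: $\bar\tau<\tau$.* Let $\bar z=\theta^{-1}(\bar\tau)$. As $g(\bar z)=0$, the point $\bar v$ minimises $L(\bar z,\cdot)$. Since $L(z,\bar v)$ is affine in $\theta(z)$,
$$\phi(0)-L(z,\bar v)=F(\bar\tau)+(\tau-\bar\tau)\frac{\phi(-\bar v)-\phi(\bar v)}2\ge F(\bar\tau)+(\tau-\bar\tau)\frac{w\bar v}2.$$
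Put $y=(1-t)z/2$. The choice of $t$ gives $\lambda w\bar v/2=y/d$. By Equation 5,
$$E\le A+(\tau-\bar\tau)(1-y/d).\tag{8}$$

We next show that $h:=\theta(tz)-\bar\tau$ is at most $d$. If $h>0$, choose $z'$ with $\theta(z')=\bar\tau+h/2$. The Lipschitz property of $\theta$ gives $tz-z'\ge h$. Equation 7 then gives $wk\ge mh^2/4\ge wh^2/4$, so that $h\le d$.

The Lipschitz property also gives $\tau-\theta(tz)\le y$, and hence $\tau-\bar\tau\le d+y$. If $y\ge d$, the last term of Equation 8 is nonpositive. Otherwise, it is at most $(d+y)(d-y)/d\le d$. ∎

### 6.2 The Best Possible Bound

The smallest bound on AUC regret that is valid for all designs is
$$\Gamma(\epsilon)=\sup\{\mathrm{regret}_{01}(s;R):\ \mathrm{regret}_\phi(s;R)\le\epsilon\}.$$
Proposition 7 says that $\Gamma(0)=\gamma(\kappa)$. Write $F^{-1}(\epsilon)=\sup\{\tau\in[0,1):F(\tau)\le\epsilon\}$. The following shows that Proposition 10, capped at one, is within a factor of seven of $\Gamma$.

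**Corollary 11** For every $\epsilon\ge0$,
$$\max\{\gamma(\kappa),F^{-1}(\epsilon)\}\ \le\ \Gamma(\epsilon)\ \le\ \min\{1,\,2\sqrt\kappa+F^{-1}(\epsilon)\}\ \le\ 6\gamma(\kappa)+F^{-1}(\epsilon).$$

**Proof** We have $\Gamma(\epsilon)\ge\gamma(\kappa)$ by Proposition 7. For $0<\tau<F^{-1}(\epsilon)$, take a design with a single edge, on which $\theta(z)=\tau$. A scorer with difference $v<0$ has AUC regret $\tau$, and its surrogate regret tends to $F(\tau)<\epsilon$ as $v\uparrow0$. This proves the first inequality. The second follows from Proposition 10.

For the third, $\operatorname{arcosh}(1+k)\le\sqrt{2k}$ gives $\gamma(k)\ge\sqrt k/3$ when $k\le1/4$. As $\gamma$ is increasing, $\min\{1,2\sqrt\kappa\}\le6\gamma(\kappa)$ in all cases. ∎

Lemma 6 also determines $\Gamma$ exactly. In the worst case, it suffices to compare $s$ with linear combinations of itself and the log-odds.

**Proposition 12** For every $\epsilon>0$,
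$$\Gamma(\epsilon)=\inf_{\lambda\ge0,\ \alpha,\beta\in\mathbb R}\Big\{\lambda\epsilon+\sup_{z,v}\Big[r(z,v)+\lambda\big(L(z,\alpha v+\beta z)-L(z,v)\big)\Big]\Big\}.$$

**Proof** ($\le$) Take the expectation of the expression in square brackets at $(\mathsf Z,\mathsf V)$, and use $\mathbb L(\alpha s+\beta u)-\mathbb L(s)\ge-\epsilon$.

($\ge$) For a finitely supported distribution $\mu$ on $\mathbb Q^2$, put
$$r(\mu)=\int r\,d\mu,\qquad G(\mu)=\max_{\alpha,\beta}\int\big(L(z,v)-L(z,\alpha v+\beta z)\big)\,d\mu.$$
The maximum exists, as it amounts to minimising a coercive function over a linear subspace. At a maximiser, the first-order condition supplies subgradients satisfying Equation 3. Lemma 6 then gives a design and a scorer with AUC regret $r(\mu)$ and surrogate regret $G(\mu)$. Thus $G(\mu)\le\epsilon$ implies $r(\mu)\le\Gamma(\epsilon)$.

The function $r(\mu)$ is affine, while $G(\mu)$ is convex and vanishes at the point mass on $(0,0)$. As $\epsilon>0$, Slater's condition holds. So there is a $\lambda\ge0$ with
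$$(\forall\mu)\quad r(\mu)-\lambda G(\mu)\le\Gamma(\epsilon)-\lambda\epsilon.\tag{9}$$

Fix $b>\Gamma(\epsilon)-\lambda\epsilon$. For $(z,v)\in\mathbb Q^2$, let $K_{z,v}$ be the closed convex set of $(\alpha,\beta)$ for which the expression in square brackets is at most $b$. Any finitely many of these sets intersect. Otherwise, the theorem of the alternative would give a $\mu$ with $r(\mu)-\lambda G(\mu)\ge b$, contradicting Equation 9.

If $\lambda=0$, each set is therefore the whole plane. If $\lambda>0$, then $K_{1,0}\cap K_{0,1}$ is compact by coercivity. In both cases, all the sets have a common point $(\alpha,\beta)$.

The bound $b$ extends from rational to real $(z,v)$. Indeed, $L$ is continuous, $r$ is continuous off the line $v=0$, and $r(z,0)$ is at most its limit from the misranked side. So the infimum in the statement is at most $\lambda\epsilon+b$. Let $b\downarrow\Gamma(\epsilon)-\lambda\epsilon$. ∎

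### 6.3 Relation to Existing Work

When $\kappa=0$ and the design is independent, Proposition 10 is the convex case of Menon and Williamson (2016, Proposition 49). That result, like those of Clémençon et al. (2008) and the logistic and exponential bounds of Gao and Zhou (2015), compares a scorer with a pointwise optimal pair-scorer. Our proof instead moves the given scorer part of the way towards a multiple of the log-odds, and so needs no decomposable optimum.

Gao and Zhou (2015) also bound the regret for more general losses when labels are noiseless. The bounds of Agarwal (2014) concern surrogate risks over single instances.

## 7. Conclusion and Future Work

For convex, classification-calibrated margin losses, we have quantified the sigmoid condition of Menon and Williamson (2016). Over all designs, we determined the risk of enforcing decomposability (§4), the AUC regret of Bayes-optimal scorers (§5), and the optimal surrogate regret bound (§6). Three restrictions suggest further work.

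- *Independent designs.* Our upper bounds apply to these, but need not be tight there. Bounds that improve as the dependence within pairs weakens would be of interest.
- *Bounded designs.* Our lower bounds place no limit on the number of instances or on the range of the log-odds.
- *Non-convex losses.* The inequality $\mathrm{gap}(R)\le\sup_z\rho(z,cz)$ needs no convexity, but our other arguments do. The non-convex losses covered by Menon and Williamson (2016) thus lie outside our main results.
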